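# Confidence in Causal Discovery with Unequal Error Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear Gaussian causal model whose errors share one variance, test inversion gives confidence sets for total causal effects that allow for the graph being unknown. These sets need the variances to be exactly equal: under arbitrarily small random differences, their asymptotic coverage can fall to one half or to zero. We construct an explicit confidence set without this defect, for any number $d$ of variables. With equal variances it has nominal coverage in finite samples. If the log-variances are drawn independently from an unknown unimodal distribution of any spread, it loses at most a prescribed amount of coverage, uniformly in the sample size, the dimension, the graph and the edge weights. When the log-variances lie within a small distance $\tau$ of their mean, the set has large-sample radius of order $\sqrt{d\tau}$, which is optimal even if $\tau$ is known. For sufficiently strong edges it shrinks at the parametric rate. We also show that neither unimodality nor exchangeability can be dropped.

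## 1 Introduction

Observational data reveal which variable drives which only under assumptions, and a confidence statement about a causal effect is no more reliable than those assumptions. A much studied one is that the variables follow a linear structural equation model with equal error variances. The causal graph is then identifiable (Peters and Bühlmann, 2014) and can be found by sorting conditional variances (Ghoshal and Honorio, 2018; Chen et al., 2019).

Strieder et al. (2021) introduced confidence sets that account for the uncertainty in the learned graph. For two variables, their Theorem 1 gives an explicit asymptotic confidence set, and their Theorem 2 gives a finite-sample version based on data splitting. Strieder and Drton (2023, 2024a) treat any number of variables by a search over causal orderings. Strieder and Drton (2024b) require equality only for the error variances of cause and response. They also give a set for unrestricted variances, which always contains zero. Other approaches draw their information from faithfulness-type conditions (Chang et al., 2026; Zhao, 2026) or from identifiable additive-error models such as non-Gaussian ones (Wang et al., 2023). In a four-variable model, Zhao (2026) also exploits a known range for the variances.

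In applications, variances may be similar without being equal, and their range is rarely known. The set from Theorem 1 of Strieder et al. (2021) was empty for all five real data sets in that paper. Graph recovery tolerates variance differences that are small relative to the edge weights (Loh and Bühlmann, 2014; Park and Kim, 2020). A confidence set, however, must remain valid when edges are weak.

In this article we remove the need for exact equality. We assume only that the log-variances have an exchangeable unimodal law, which may be degenerate or arbitrarily dispersed. Our main result, Theorem 1, gives an explicit finite-sample confidence set that is computable in $O(nd^2)$ operations and adapts to the unknown degree of heteroscedasticity. No faithfulness condition or bound on the edge weights is needed for coverage. The key step shows that a wrong ordering can rarely hide much heteroscedasticity, with a bound that is uniform in the dimension. Section 3 explains the idea for two variables, Section 4 proves the result, and Section 5 gives lower bounds.

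## 2 Background

This section fixes the model, the target and the assumption on the error variances.

### 2.1 Structural Equation Models

Let $n\ge d\ge2$ and $[d]=\{1,\dots,d\}$. We observe $n$ independent copies of a vector that follows the *linear structural equation model* (LSEM)
$$X=BX+\epsilon,\qquad \epsilon_k\sim \mathrm N(0,\sigma_k^2)\text{ independent}.$$
The unknown matrix $B=[\beta_{kl}]$ is supported on a directed acyclic graph, with $l\to k$ if $\beta_{kl}\ne0$. With $A=(I_d-B)^{-1}$, the covariance matrix is $\Sigma=A\,\mathrm{diag}(\sigma_k^2)A^T$, and $\det\Sigma=\prod_k\sigma_k^2$. We measure heteroscedasticity by
$$w_k=\log\sigma_k^2-\frac1d\sum_{l=1}^d\log\sigma_l^2,\qquad \tau=\|w\|_\infty .$$

Let $\hat\Sigma=\frac1n\sum_mX^{(m)}X^{(m)T}$. Conditional covariances (Schur complements) are written $\Sigma_{kl|S}$ and $\hat\Sigma_{kl|S}$. For an ordering $\pi$ of the nodes, $p_\pi(k)$ is the set of predecessors of $k$. The ordering is *causal* if all edges point forward. The ancestors and non-descendants of $i$, both excluding $i$, are $\mathrm{an}(i)$ and $\mathrm{nd}(i)$.

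### 2.2 Total Causal Effect

Fix $i\neq j$. The target is the total effect $\theta=\mathcal C(i\to j)=A_{ji}$. If $S=p_\pi(i)$ for a causal ordering $\pi$, then $\theta=\Sigma_{ji|S}/\Sigma_{ii|S}$.

Split the significance level as $\alpha=\alpha_0+\alpha_1$, with both parts positive. For $S\not\ni i$ put $\hat\theta_S=\hat\Sigma_{ji|S}/\hat\Sigma_{ii|S}$ and
$$I_S=\Big[\hat\theta_S\pm q\big(\hat\Sigma_{jj|S\cup i}/\hat\Sigma_{ii|S}\big)^{1/2}\Big],\qquad q=\frac{t_{n-d+1,\,1-\alpha_1/2}}{\sqrt{n-d+1}} .$$
If $j\in S$, then $I_S=\{0\}$. Otherwise $I_S$ contains the usual $t$-interval, since $t_{\nu,1-\alpha_1/2}/\sqrt\nu$ decreases in $\nu$. Hence
$$P(\theta\in I_{p_\pi(i)})\ge1-\alpha_1\quad\text{for every causal ordering }\pi. \tag{1}$$

The precision of a nonempty set $C$ is measured by its radius $\mathrm{rad}(C)=\sup_{\psi\in C}|\psi-\theta|$. The natural unit is $s=(\Sigma_{jj}/\sigma_i^2)^{1/2}$, which bounds $|\theta|$.

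### 2.3 Random Error Variances

We call a law for the variances *unimodal* if it can be written as
$$\log\sigma_k^2=\mu+u_kz_k,\qquad k\in[d], \tag{2}$$
where $u_1,\dots,u_d$ are independent and uniform on $[0,1]$, and $(\mu,z)$ is an arbitrary random vector independent of $u$. By Khintchine's theorem, a real variable is unimodal about $0$ exactly when it is distributed as a uniform variable on $[0,1]$ times an independent factor (Dharmadhikari and Joag-Dev, 1988). Therefore i.i.d. log-variances from any unimodal distribution have a law that is both unimodal and exchangeable.

Equal variances are the case $z=0$. Further examples are i.i.d. log-normal, gamma, inverse gamma and uniform variances. The last of these is the design that Peters and Bühlmann (2014) used to examine robustness by simulation.

The variances are drawn once, before the sample. The matrix $B$, and thus $\theta$, is fixed and arbitrary.

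### 2.4 Inversion of Tests

Let
$$\ell(k|S)=\log\hat\Sigma_{kk|S}-\tfrac1d\log\det\hat\Sigma,$$
which is nonincreasing in $S$. The *profile* of an ordering $\pi$ is the vector with entries $\omega^\pi_k=\ell(k|p_\pi(k))$. For a vector $y$ write $y(S)=\sum_{k\in S}y_k$. The entries of a profile sum to zero, so
$$|\omega^\pi(S)|\le\|\omega^\pi\|_1/2\quad\text{for all }S. \tag{3}$$

The profile of a causal ordering estimates $w$. To control the error, note that $\hat\Sigma_{kk|S}/\Sigma_{kk|S}\sim\chi^2_{n-|S|}/n$, and let $\eta$ be the smallest number with
$$P\big(|\log(\chi^2_m/n)|>\eta/2\big)\le\frac{\alpha_0}{3d}\qquad\text{for all }n-d<m\le n. \tag{4}$$
The chi-square tail bounds of Laurent and Massart (2000) give $\eta\le4\{d/n+2\sqrt{\log(6d/\alpha_0)/n}\}$ whenever the term in braces is at most $1/2$.

We will retain the orderings with $\|\omega^\pi\|_1\le\Lambda$ and collect their intervals $I_{p_\pi(i)}$. This leaves two tasks. The tolerance $\Lambda$ has to be learned from the data, and the enumeration of $d!$ orderings has to be avoided.

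## 3 Bivariate Case

This section shows how the existing sets fail and what can be repaired. Let $1\to2$ with coefficient $\beta\ne0$, and put $a=\frac12\log(\sigma_1^2/\sigma_2^2)$. The population profile of the causal ordering is $(a,-a)$. That of the reverse ordering is $(-a',a')$, where
$$a'=\log(\beta^2e^a+e^{-a}).$$
Write $\hat a,\hat a'$ for the sample versions.

*Unrestricted alternative.* The statistics in Theorem 1 of Strieder et al. (2021) are at least $2n\log\cosh\hat a$ for nonzero effects and equal $2n\log\cosh\hat a'$ for a zero effect. Unless $a=0$ or $a'=0$, they all diverge. For i.i.d. continuous variances, however concentrated, the coverage thus tends to zero.

*Homoscedastic alternative.* The likelihood ratio statistic of Strieder and Drton (2023) for a nonzero effect is at least $2n\log(\cosh\hat a/\cosh\hat a')$. The same holds for their dual likelihood statistics. This bound diverges when $|a'|<|a|$, which means $(1-\beta^2)\sigma_1^2>\sigma_2^2$. For i.i.d. continuous variances that event has probability tending to $1/2$ as $\beta\to0$. The worst-case asymptotic coverage is therefore at most $1/2$.

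*An unavoidable exception.* For $\beta=1/2$ and $(\sigma_1^2,\sigma_2^2)=(2,1/2)$, the matrix $\Sigma$ also arises from a homoscedastic model with $2\to1$. Any set that shrinks to the true effect in homoscedastic models must fail at this point. Such a set cannot be valid for *every* fixed variance vector.

The exception is a coincidence, however. For $\beta=1/2$ we have $a'=\log\cosh(a-\log2)$, so for large $K$ the inequality $|a|>K|a'|$ holds only on an interval of length of order $K^{-1/2}$. This suggests a tolerance that is a multiple of the smallest observed lack of fit. The same principle underlies confidence intervals from a single observation of a unimodal law (Edelman, 1990).

## 4 Higher Dimensions

With $d$ variables there are $d!$ orderings that could hide the heteroscedasticity. This section shows that one multiple $K$ nevertheless works for all $d$.

### 4.1 Comparing Orderings

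We begin with two deterministic facts. Let $x_1,\dots,x_d$ be vectors with Gram matrix $\hat\Sigma$, and define
$$G(S)=\log\det\hat\Sigma_{SS}-\tfrac{|S|}d\log\det\hat\Sigma,\qquad h(\lambda)=2\sqrt\lambda+(1+q)e^{\lambda/2}-1 .$$
Part (a) below is the greedy inequality for the submodular function $G$ (Edmonds, 1970). Part (b) shows that orderings with small profiles give similar effects.

**Lemma 1.**

*(a) For all $\pi$ and $S$ we have $G(S)\ge\omega^\pi(S)$, with equality if $S$ is an initial segment of $\pi$.*

*(b) Suppose $\|\omega^\pi\|_1,\|\omega^{\pi'}\|_1\le\lambda$, and let $S=p_\pi(i)$, $S'=p_{\pi'}(i)$. Then $|\log(\hat\Sigma_{ii|S'}/\hat\Sigma_{ii|S})|\le\lambda$ and*
$$I_{S'}\subseteq\Big[\hat\theta_S\pm h(\lambda)\big(\hat\Sigma_{jj}/\hat\Sigma_{ii|S}\big)^{1/2}\Big].$$

*Proof.* (a) Let $e_k$ be the normalized residual of $x_k$ on its $\pi$-predecessors. For a tuple $T$ of distinct nodes, let $x_T$ and $e_T$ be the exterior products of the corresponding vectors, and put $\bar x_T=x_T/\|x_T\|$. The matrix $(\langle x_k,e_l\rangle)_{k,l\in T}$ is triangular in the order $\pi$, with diagonal entries $\hat\Sigma_{kk|p_\pi(k)}^{1/2}$. Since $\|x_T\|^2=\det\hat\Sigma_{TT}$,
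$$\langle\bar x_T,e_T\rangle=e^{-g(T)/2},\qquad g(T)=G(T)-\omega^\pi(T).$$
Both factors on the left are unit vectors. Hence $g(T)\ge0$ and $\|\bar x_T-e_T\|^2\le g(T)$. Equality for initial segments is the factorization of a determinant into conditional variances.

(b) The first claim follows from (3). By (a) and (3), we have $g(T)\le\lambda$ for $T=S'$ and $T=(S',i)$. Let $e'$ be the normalized residual of $x_i$ on $S'$, so that $\bar x_{(S',i)}=\bar x_{S'}\wedge e'$. For every unit vector $y$,
$$\langle e',y\rangle=\langle\bar x_{(S',i)},\bar x_{S'}\wedge y\rangle,\qquad\langle e_i,y\rangle=\langle e_{(S',i)},e_{S'}\wedge y\rangle .$$
Exterior multiplication by $y$ is a contraction, so $\|e'-e_i\|\le2\sqrt\lambda$.

Now $\hat\theta_S=\langle x_j,e_i\rangle/\hat\Sigma_{ii|S}^{1/2}$ and $\hat\theta_{S'}=\langle x_j,e'\rangle/\hat\Sigma_{ii|S'}^{1/2}$. In units of $(\hat\Sigma_{jj}/\hat\Sigma_{ii|S})^{1/2}$, these differ by at most $2\sqrt\lambda+e^{\lambda/2}-1$, and $I_{S'}$ has half-width at most $qe^{\lambda/2}$. ∎

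The second fact encloses all intervals whose adjustment set lies between two given sets. It is an omitted-variable bound of the kind developed by Hosman et al. (2010) and Cinelli and Hazlett (2020). For $S\subseteq T\subseteq[d]\setminus\{i,j\}$ let
$$J(S,T)=\bigg[\hat\theta_S\pm\hat\Sigma_{jj|S\cup i}^{1/2}\Big(\frac{1+q^2}{\hat\Sigma_{ii|T}}-\frac1{\hat\Sigma_{ii|S}}\Big)^{1/2}\bigg].$$
Extend the definition by $J(S,T)=\{0\}$ if $j\in S$, and by $J(S,T)=J(S,T\setminus j)\cup\{0\}$ if $j\in T\setminus S$. Then $J(S,S)=I_S$.

**Lemma 2.** *If $S\subseteq S'\subseteq T'\subseteq T\subseteq[d]\setminus i$, then $J(S',T')\subseteq J(S,T)$.*

*Proof.* By the conventions for $j$, it suffices to treat $j\notin T$. Let $r,r'$ be the residuals of $x_i$ on $S$ and on $S'$. Let $y$ be the residual of $x_j$ on $S\cup i$, and let $y'$ be its projection onto the span of $\{x_k:k\in S'\cup i\}$. Then
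$$\hat\theta_{S'}-\hat\theta_S=\langle y',r'\rangle/\|r'\|^2,\qquad y'\perp r,\qquad\langle r,r'\rangle=\|r'\|^2 .$$
It follows that $|\hat\theta_{S'}-\hat\theta_S|\le\|y'\|(\|r'\|^{-2}-\|r\|^{-2})^{1/2}$. The half-width of $J(S',T')$ is
$$(\|y\|^2-\|y'\|^2)^{1/2}\big((1+q^2)/\hat\Sigma_{ii|T'}-\|r'\|^{-2}\big)^{1/2}.$$
By the Cauchy–Schwarz inequality, the two bounds sum to at most $\|y\|((1+q^2)/\hat\Sigma_{ii|T'}-\|r\|^{-2})^{1/2}$. Since $\hat\Sigma_{ii|T'}\ge\hat\Sigma_{ii|T}$, the claim follows. ∎

### 4.2 Hidden Heteroscedasticity

Two features of the variances will turn out to be visible without knowledge of the graph. For a causal ordering $\pi^*$, they are
$$M=\max_{T}\frac{w(T)}{|T|},\qquad V=\Big|\log\min_l\Sigma_{ll}-\frac1d\log\det\Sigma\Big|,$$
where $T$ ranges over the nonempty final segments of $\pi^*$. Note that $M\ge0$. Fix $K\ge2$. We call the variances *exceptional* for $B$ if
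$$\|w\|_1>Kd\max(M,V) \tag{5}$$
holds for every causal ordering.

Equal variances are never exceptional. Neither are variances that are nondecreasing along some causal ordering, because then $M=\max_kw_k\ge\|w\|_1/(2d)$.

To bound the probability of (5) we use a ballot-type inequality. The first step of its proof is the classical cyclic-shift argument (see Takács, 1967).

**Lemma 3.** *Let $y\in\mathbb R^d\setminus\{0\}$ have entries summing to zero, and let $\xi_1,\dots,\xi_d$ be these entries in uniformly random order. For $a\ge0$, the event $F=\{\xi_1+\dots+\xi_m\le ma\text{ for all }m\in[d]\}$ satisfies*
$$P(F)\le\frac{8da+9\|y\|_\infty}{\|y\|_1}.$$

*Proof.* Put $b=\|y\|_\infty$, $N=\|y\|_1/2$ and $c=a+b/d$. Extend $\xi$ periodically, and let $T_m=mc-\xi_1-\dots-\xi_m$ and $Z_r=\min_{m\ge r}T_m$. Since $T_{m+d}=T_m+dc$, we have $Z_d-Z_0=dc$ and
$$Z_{r+1}-Z_r=\Big(\min_{1\le m\le d}(T_{r+m}-T_r)\Big)^+ .$$
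These increments are identically distributed, so
$$E\Big(\min_{1\le m\le d}T_m\Big)^+=c. \tag{6}$$

Fix $k\in[d]$ and move $\xi_k$ to the front. The new order is again uniform. Its sums are $T_m'=c-\xi_k+T_{m-1}$ for $m\le k$ and $T'_m=T_m$ for $k<m\le d$. On $F$ we have $T_m\ge mb/d$ for $0\le m\le d$, and hence $(\min_{1\le m\le d}T'_m)^+\ge(k/d)\xi_k^-$. Applying (6) to the new order and summing over $k$ gives
$$da+b\ge E[\mathbf 1_FY],\qquad Y=\sum_{k=1}^d\frac kd\,\xi_k^- .$$

Here $EY\ge N/2$. The variance formula for linear permutation statistics gives $\mathrm{Var}\,Y\le\frac{d+1}{12d}\sum_k(y_k^-)^2\le bN/8$. Therefore
$$da+b\ge\frac{P(F)N}2-\sqrt{\frac{P(F)Nb}8}\ge\frac{P(F)N}4-\frac b8,$$
which rearranges to the claim. ∎

We also need the combinatorial lemma of Spitzer (1956). If $\xi$ is a uniformly random arrangement of any $y\in\mathbb R^d$, then
$$\max_{0\le m\le d}(\xi_1+\dots+\xi_m)\ \overset{\mathcal D}=\ \sum_O y(O)^+, \tag{7}$$
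where $O$ runs over the cycles of a uniformly random permutation of $[d]$.

**Proposition 4.** *Let $B$ be arbitrary.*

*(a) Under a unimodal law, the variances are exceptional with probability at most $23d^2/\sqrt K$.*

*(b) Under an exchangeable unimodal law, the probability is also at most $1/d+(8+2\log K)/\sqrt K$.*

*Proof.* Fix one causal ordering. In (2) we condition on $(\mu,z)$ and take $\mu=0$, which does not affect (5). Let $R=\|z\|_\infty=|z_r|$. If $R=0$, then $w=0$, so assume $R>0$. Note that $\|w\|_\infty\le2R$ and $\|w\|_1\le\sqrt d\|w\|_2\le dR$.

(a) Condition also on all $u_k$ with $k\ne r$. Then $t=\log\sigma_r^2$ is uniform on an interval of length $R$. On this interval define
$$f_l(t)=\log\Sigma_{ll}-\frac1d\sum_k\log\sigma_k^2,\qquad T_l=\{t:|f_l(t)|\le R/K\}.$$
Inequality (5) implies $V<R/K$, so $t\in T_l$ for some $l$. It suffices to show that each $T_l$ has measure at most $23dR/\sqrt K$.

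Let $p=A_{lr}^2e^t/\Sigma_{ll}$ be the share of $\epsilon_r$ in the variance of $X_l$. Then $f_l'=p-1/d$ and $p'=p(1-p)$, so $f_l$ is convex and $\int_{T_l}|f_l'|\le4R/K$. Put $\delta=1/(d\sqrt{8K})\le1/(4d)$. The part of $T_l$ on which $|f_l'|>\delta$ has measure at most $4R/(K\delta)=8\sqrt2\,dR/\sqrt K$. For the remaining part there are two cases.

*Case $R\le1/(6d)$.* On $T_l$ we have $\sigma_l^2/\Sigma_{ll}=e^{w_l-f_l}\ge e^{-3R}\ge1-1/(2d)$. Thus $p\le1/(2d)$ if $l\ne r$, and $p\ge1-1/(2d)\ge3/(2d)$ if $l=r$. In both situations $|f_l'|>\delta$, so the remaining part is empty.

*Case $R>1/(6d)$.* The set $\{|p-1/d|\le\delta\}$ is an interval on which $p'\ge3/(8d)$. Its length is at most $16d\delta/3\le8\sqrt2\,dR/\sqrt K$.

Since $16\sqrt2<23$, part (a) follows.

(b) The bound exceeds one for $K<256$, so let $K\ge256$. We split the event (5) into two parts.

*Case $\|w\|_\infty\le\|w\|_1/\sqrt K$.* For this part we condition only on the multiset of entries of $w$. By exchangeability, the entries appear in uniformly random order when read backwards along the causal ordering. Lemma 3 with $a=\|w\|_1/(Kd)$ bounds the probability by $8/K+9/\sqrt K$.

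*Case $\|w\|_\infty>\|w\|_1/\sqrt K$.* Let $D$ be the maximum of $w(T)$ over final segments $T$. Then (5) gives $D\le dM<\|w\|_\infty/\sqrt K$. By exchangeability we may generate $w$ by drawing $y_k=u_kz_k-\frac1d\sum_lu_lz_l$ and permuting the entries at random. Given $z$, it suffices to bound $P(D\le2R/\sqrt K)$.

Apply (7), and let $O$ be the cycle containing $r$. The cycle sums add up to zero, so the right side of (7) is at least $|y(O)|$. The number $m=d-|O|$ is uniform on $\{0,\dots,d-1\}$. Given $O$ and the other uniform variables, $y(O)$ is affine in $u_r$ with slope of modulus $Rm/d$. With $c=4/\sqrt K$, we obtain
$$P\Big(D\le\frac{2R}{\sqrt K}\Big)\le\frac1d+\frac1d\sum_{m=1}^{d-1}\min\Big(1,\frac{cd}m\Big)\le\frac1d+c\log\frac ec\le\frac1d+\frac{2\log K-3/2}{\sqrt K}.$$
Adding the two parts and using $8/K\le1/(2\sqrt K)$ proves (b). ∎

Let $\gamma_d(K)$ be the smaller of the two bounds. Using (a) for $d\le K^{1/6}/3$ and (b) otherwise, we find
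$$\sup_{d\ge2}\gamma_d(K)\le3K^{-1/6}+\frac{8+2\log K}{\sqrt K}\longrightarrow0\qquad(K\to\infty). \tag{8}$$

### 4.3 Explicit Confidence Set

The construction has three steps.

1. Build an ordering $\hat\pi$ by repeatedly appending a node of smallest sample variance conditional on the nodes already chosen. This is the top-down algorithm of Chen et al. (2019). Let $k_1$ be its first node, $\hat\omega$ its profile and $\hat S=p_{\hat\pi}(i)$. Put
$$v=\max\{|\hat\omega_{k_1}|,\ \max_k\hat\omega_k\},\qquad\Lambda=Kd(v+2\eta).$$
2. Start from $S^+=\emptyset$. As long as some $k\notin S^+\cup i$ has $\ell(k|S^+)\le\Lambda/2$, add it to $S^+$.
3. Start from $S^-=[d]\setminus i$. As long as some $k\in S^-$ has $\ell(k|(S^-\setminus k)\cup i)\ge-\Lambda/2$, remove it from $S^-$.

The proof below shows that $S^-\subseteq\hat S\subseteq S^+$. The confidence set is
$$C=J(S^-,S^+)\cap\Big[\hat\theta_{\hat S}\pm h(\Lambda)\big(\hat\Sigma_{jj}/\hat\Sigma_{ii|\hat S}\big)^{1/2}\Big]. \tag{9}$$

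**Theorem 1.** *Let $n\ge d\ge2$ and $K\ge2$, and let $B$ be any acyclic coefficient matrix.*

*(i) The set $C$ contains $I_{\hat S}$ and is an interval, possibly together with the point zero. It can be computed in $O(nd^2)$ operations.*

*(ii) For fixed variances that are not exceptional, and in particular for equal variances, $P(\theta\in C)\ge1-\alpha$. Under every exchangeable unimodal law for the variances,*
$$P(\theta\in C)\ge1-\alpha-\gamma_d(K).$$
*Under every unimodal law, $P(\theta\in C)\ge1-\alpha-23d^2/\sqrt K$.*

*For the remaining claims, fix arbitrary variances and put $\lambda=Kd(\tau+3\eta)$.*

*(iii) If $\lambda\le1$, then with probability at least $1-\alpha$,*
$$\mathrm{rad}(C)\le10\,s\,(\sqrt\lambda+q).$$

*(iv) Suppose that $\lambda<\log(1+\beta_{\min}^2e^{-2\tau})$, where $\beta_{\min}$ is the smallest modulus of a nonzero edge weight. Then with probability at least $1-\alpha_0$,*
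$$C\subseteq J(\mathrm{an}(i),\mathrm{nd}(i)),$$
*and the set on the right has radius $O_P(n^{-1/2})$ as $n\to\infty$. If $\mathrm{an}(i)=\mathrm{nd}(i)$, then on the same event $C$ equals the known-order interval $I_{\mathrm{an}(i)}$.*

*Remark.* By (8), any desired coverage level is reached with a constant $K$ that depends only on that level. For fixed $K,\alpha_0,\alpha_1$ and $n\ge d^2$, the bound in (iii) has order
$$s\sqrt d\,\Big(\tau+\sqrt{\log(d)/n}\Big)^{1/2},$$
although the procedure does not use $\tau$. In the homoscedastic bivariate setting of Strieder et al. (2021), $C$ is never empty and is valid in finite samples without data splitting. If an edge is present and $n$ is large, then with probability at least $1-\alpha_0$ it is the ordinary $t$-interval or $\{0\}$, according to the direction of the edge.

*Proof.* (i) We first show that
$$\|\omega^\pi\|_1\le\Lambda\quad\Longrightarrow\quad S^-\subseteq p_\pi(i)\subseteq S^+\ \text{ and }\ I_{p_\pi(i)}\subseteq C. \tag{10}$$
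By (3), all entries of $\omega^\pi$ have modulus at most $\Lambda/2$.

Suppose $p_\pi(i)\not\subseteq S^+$, and let $k$ be the $\pi$-first node of $p_\pi(i)\setminus S^+$. Then $p_\pi(k)\subseteq S^+$, so $\ell(k|S^+)\le\omega_k^\pi\le\Lambda/2$, and Step 2 would not have stopped.

Suppose $S^-\not\subseteq p_\pi(i)$, and let $k$ be the $\pi$-last node of $S^-$. Then $(S^-\setminus k)\cup i\subseteq p_\pi(k)$, so $\ell(k|(S^-\setminus k)\cup i)\ge\omega_k^\pi\ge-\Lambda/2$, and Step 3 would not have stopped.

The entries of $\hat\omega$ are at most $v$ and sum to zero, so $\|\hat\omega\|_1\le2dv\le\Lambda$. Lemmas 2 and 1(b) now show that $I_{p_\pi(i)}$ lies in both sets in (9). This proves (10), which applies in particular to $\hat\pi$.

The shape of $C$ follows from (9). Forming $\hat\Sigma$ takes $O(nd^2)$ operations. The three steps need one matrix inversion and at most $3d$ rank-one updates of cost $O(d^2)$.

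(ii) Fix non-exceptional variances and a causal ordering $\pi^*$ for which (5) fails. Write $\omega^*$ for its profile. Let $E$ be the event that $|\log(\hat\Sigma_{kk|S}/\Sigma_{kk|S})|\le\eta/2$ for the following pairs $(k,S)$:

- every node $k$, with $S=\emptyset$ and with $S=p_{\pi^*}(k)$;
- every descendant $k$ of $i$, with $S=\mathrm{nd}(i)$;
- every ancestor $k$ of $i$, with $S=(\mathrm{an}(i)\setminus k)\cup i$.

There are at most $3d$ pairs, so $P(E)\ge1-\alpha_0$ by (4). On $E$ we have $\frac1d|\log\det\hat\Sigma-\log\det\Sigma|\le\eta/2$. Hence $\ell(k|S)$ is within $\eta$ of its population value for all listed pairs. In particular,
$$\|\omega^*-w\|_\infty\le\eta,\qquad V\le|\hat\omega_{k_1}|+\eta\le v+\eta .$$
For a final segment $T$ of $\pi^*$, Lemma 1(a) gives
$$\omega^*(T)=-G(T^c)\le-\hat\omega(T^c)=\hat\omega(T)\le|T|v .$$
Thus also $M\le v+\eta$ on $E$. Since (5) fails,
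$$\|\omega^*\|_1\le Kd(v+\eta)+d\eta\le\Lambda .$$
By (10) and (1), the coverage is at least $1-\alpha_0-\alpha_1$. The claims for random variances follow by conditioning on them and applying Proposition 4.

(iii) Define $E$ as above for any causal ordering $\pi^*$. At a stage of Step 1 with chosen set $T$, the $\pi^*$-first node $k\notin T$ has $\ell(k|T)\le\omega_k^*$. Hence $\max_k\hat\omega_k\le\max_k\omega_k^*$. Moreover, $\hat\omega_{k_1}=\ell(k_1|\emptyset)\ge\omega^*_{k_1}$. On $E$ it follows that
$$v\le\|\omega^*\|_\infty\le\tau+\eta,\qquad\Lambda\le\lambda. \tag{11}$$

Both $\hat\omega$ and $\omega^*$ then have $\ell_1$-norm at most $\lambda$. By Lemma 1(b) and (9), the sets $I_{p_{\pi^*}(i)}$ and $C$ both lie in
$$\big[\hat\theta_{\hat S}\pm h(\lambda)(\hat\Sigma_{jj}/\hat\Sigma_{ii|\hat S})^{1/2}\big].$$
The same lemma gives $\hat\Sigma_{jj}/\hat\Sigma_{ii|\hat S}\le s^2e^{\eta+\lambda}$ on $E$. For $\lambda\le1$ we have $\eta\le1/12$ and $h(\lambda)\le2.65(\sqrt\lambda+q)$. Since $2\cdot2.65\,e^{13/24}<10$, the claim follows from (1).

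(iv) Put $\Delta=\log(1+\beta_{\min}^2e^{-2\tau})$. Let $k$ be a descendant of $i$, and let $l$ be its $\pi^*$-last parent outside $\mathrm{nd}(i)$. The edge $l\to k$ is the only directed path from $l$ to $k$, so
$$\Sigma_{kk|\mathrm{nd}(i)}=\sum_{m\notin\mathrm{nd}(i)}A_{km}^2\sigma_m^2\ge\sigma_k^2+\beta_{kl}^2\sigma_l^2\ge\sigma_k^2e^\Delta .$$
An ancestor $k$ of $i$ has a child in the ancestral set $T=\mathrm{an}(i)\cup i$. The precision matrix of $X_T$ therefore gives
$$\Sigma_{kk|T\setminus k}^{-1}=\sigma_k^{-2}+\sum_{l\in T}\beta_{lk}^2\sigma_l^{-2}\ge\sigma_k^{-2}e^\Delta .$$

On $E$, (11) yields $\Delta-\tau-\eta>\lambda/2\ge\Lambda/2$. Hence $\ell(k|\mathrm{nd}(i))>\Lambda/2$ for descendants and $\ell(k|T\setminus k)<-\Lambda/2$ for ancestors. By monotonicity of $\ell$ and induction, Step 2 never adds a descendant and Step 3 never removes an ancestor. Thus
$$\mathrm{an}(i)\subseteq S^-\subseteq\hat S\subseteq S^+\subseteq\mathrm{nd}(i),$$
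and Lemma 2 gives the inclusion. If the outer sets coincide, equality follows from (i).

It remains to bound the radius of $J(\mathrm{an}(i),\mathrm{nd}(i))$. The point zero is added only if $j\in\mathrm{nd}(i)$, in which case $\theta=0$. If $j\notin\mathrm{an}(i)$, there is also an interval centered at $\hat\theta_{\mathrm{an}(i)}=\theta+O_P(n^{-1/2})$. Given its ancestors, $X_i$ is independent of its other non-descendants. The usual $F$-statistic therefore gives $\hat\Sigma_{ii|\mathrm{an}(i)}/\hat\Sigma_{ii|\mathrm{nd}(i)\setminus j}=1+O_P(1/n)$. As $q^2=O(1/n)$, the half-width is $O_P(n^{-1/2})$. ∎

*Remark.* Parts (ii) and (iii) extend to non-Gaussian independent centered errors with $E\epsilon_k^4\le\kappa\sigma_k^4$ for a known $\kappa$. Suppose $\rho^2=d(d+\kappa-2)/(n\alpha_0)<1$. Take $\eta=-2\log(1-\rho)$ and $q=e^{\eta/4}/\sqrt{n\alpha_1}$, and put $C=\mathbb R$ if $\hat\Sigma$ is singular. The sample second-moment matrix of the standardized errors has expected squared Frobenius distance at most $\alpha_0\rho^2$ from $I_d$. Hence $(1-\rho)\Sigma\preceq\hat\Sigma\preceq(1+\rho)\Sigma$ with probability at least $1-\alpha_0$, and this implies $E$. Chebyshev's inequality, conditional on the regressors, shows that this event and $\theta\notin I_{p_{\pi^*}(i)}$ occur together with probability at most $\alpha_1$. The rest of the proof is unchanged.

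## 5 Lower Bounds

This section shows that the order $\sqrt{d\tau}$ cannot be improved and that both assumptions on the variance law are needed. Below, $C_n$ is any nonempty set computed from $n$ observations.

**Theorem 2.**

*(i) For every $\tau_0\ge0$ there is an LSEM with $\tau\le\tau_0$ and $s\le3$ under which, with probability at least $1/4$,*
$$\mathrm{rad}(C_n)\ge\tfrac14\max\big\{\min(d\tau_0,1)^{1/2},\,n^{-1/4}\big\}.$$

*(ii) Let $d\ge4$, and suppose $\mathrm{rad}(C_n)\to0$ in probability under every homoscedastic LSEM. Then there are a matrix $B$ and i.i.d. variances with values in $\{\frac12,1,2\}$ for which $\limsup_nP(\theta\in C_n)\le1-1/120$.*

*(iii) Let $m=\lfloor(d-2)/4\rfloor\ge2$. Suppose that for all sufficiently small $\tau_0>0$ we have $P(\mathrm{rad}(C_n)\le Hs\sqrt{\tau_0})\to1$ under every LSEM with $\tau\le\tau_0$. If $\liminf_nP(\theta\in C_n)\ge1/2$ for every $B$ and every unimodal law, then $H^2\ge(m-1)\sqrt m/40$.*

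*Remark.* In (i) the procedure may depend on $\tau_0$, so adaptation to unknown $\tau$ costs only a constant factor in large samples. Without unimodality, (ii) shows that the loss of coverage cannot be made arbitrarily small. Without exchangeability, (iii) forces the factor $\sqrt d$ up to at least order $d^{3/4}$. The term $n^{-1/4}$ is the familiar rate for tangent models (Evans, 2020; Zhao, 2026).

*Proof.* (i) Let $t=\min(\tau_0,1/d)$ and $c_k=2t\min(k,d-k)\le1$ for $0\le k\le d$. Consider the Gaussian Markov chain with
$$\log\mathrm{Var}\,X_k=(c_{k-1}+c_k)/2,\qquad\mathrm{Corr}(X_k,X_{k+1})=(1-e^{-c_k})^{1/2}.$$
Read forwards, it is an LSEM with $\log\sigma_k^2=(c_k-c_{k-1})/2$. Read backwards, it is an LSEM whose log-variances are the negatives of these. Both models have $\tau\le t$ and $s\le3$.

Relabel so that $i=\lfloor d/2\rfloor$ and $j=i+1$. The backward effect is zero. Since $\mathrm{Var}\,X_j\ge\mathrm{Var}\,X_i$, the forward effect is at least $(1-e^{-c_i})^{1/2}\ge\sqrt{dt/3}$. The data have the same law in both models, so under one of them the radius is at least half this value with probability at least $1/2$.

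For the second term, compare the two models with unit error variances whose only edge is $i\to j$ or $j\to i$, with weight $b=n^{-1/4}$. Their Kullback–Leibler divergence for $n$ observations is $nb^4/2=1/2$, so their total variation distance is at most $1/2$. Their effects differ by $b$. Under one of them, $\mathrm{rad}(C_n)\ge b/2$ with probability at least $1/4$.

(ii) Split $[d]\setminus\{i,j\}$ as evenly as possible into sets $N_1,N_2$. For $k\in N_1$ and $l\in N_2$, take edges $k\to i$, $i\to l$ and $l\to j$ with weights $1/\sqrt2$, $1/2$ and $1$. Then $\theta=|N_2|/2$. Let each variance equal $2$ or $1/2$ with probability $1/d$ each, and $1$ otherwise.

Consider the event that $\sigma_k^2=2$ for one $k\in N_1$, $\sigma_l^2=1/2$ for one $l\in N_2$, and all other variances are $1$. Its probability is
$$|N_1||N_2|\,d^{-2}(1-2/d)^{d-2}\ge e^{-2}/16>1/120 .$$
On this event, given $X_{N_1\setminus k}$, the chain $(X_k,X_i,X_l)$ has variances $2,2,1$ and neighboring covariances $\sqrt2,1$. All conditional variances along the ordering $(N_1\setminus k,\,l,\,i,\,k,\,N_2\setminus l,\,j)$ therefore equal one. The corresponding homoscedastic LSEM has effect $(|N_2|-1)/2$. The set $C_n$ concentrates at that value and misses $\theta$ with conditional probability tending to one.

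(iii) Use nodes $i,j$ and $P_k,Q_l,Q'_l,P'_k$ for $k,l\in[m]$, and leave any others isolated. For small $t>0$, take all edges
$$P_k\to Q_l\to i\to j\to Q'_l\to P'_k$$
with positive weights whose squares are, in this order,
$$t/m,\quad t(1-l/m),\quad t(m-1)/2,\quad t(1-l/m),\quad t/m .$$
Let the log-variances be $tu_k$ at $P_k$, $-tu'_k$ at $P'_k$ and zero elsewhere, with independent uniform variables $u_k,u'_k$. This law is unimodal, and $\theta^2=t(m-1)/2$.

As $t\to0$, uniformly in $u,u'$, every node $a$ and set $S\not\ni a$ satisfy
$$\log\Sigma_{aa|S}=\log\sigma_a^2+\sum_{b\notin S}\beta_{ab}^2-\sum_{b\in S}\beta_{ba}^2+O(t^{3/2}).$$
Indeed, $\Sigma_{aa}=\sigma_a^2+\sum_b\beta_{ab}^2+O(t^{3/2})$ and $\Sigma_{ab}=\beta_{ab}+\beta_{ba}+O(t)$ for $a\ne b$. To first order, reversing an edge thus moves its squared weight from the log-variance of its tail to that of its head.

Order the nodes as follows. First list the $P'_k,Q'_l$ by decreasing values of $u'_k$ and $l/m$. Then list $j$ and $i$. Then list the $P_k,Q_l$ by increasing values of $u_k$ and $l/m$, followed by any isolated nodes. Up to $O(t^{3/2})$, the log conditional variances vanish at $i$ and $j$, and at $P_k$ and $Q_l$ they are
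$$t\Big(u_k-\frac{\#\{l:l/m<u_k\}}m\Big),\qquad t\Big(\frac{\#\{k:u_k>l/m\}}m-1+\frac lm\Big).$$
At the primed nodes they are the negatives of the same expressions in $u'$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), all these expressions have modulus at most $2t/\sqrt m$ with probability at least $1-4e^{-8}$. For small $t$, the same distribution then arises from an LSEM with zero effect, $s\le2$ and $\tau\le\tau_0=5t/\sqrt m$. Asymptotic coverage $1/2$ therefore requires $\theta^2\le4H^2\tau_0$, which is the claim. ∎

## 6 Conclusion

Confidence sets for causal effects under structure uncertainty do not require exactly equal error variances. Exchangeable unimodal log-variances suffice, and their spread need not be known. The set (9) keeps nominal finite-sample coverage in the homoscedastic model, and its large-sample radius has the optimal order $\sqrt{d\tau}$.

Three limitations remain. First, for general unequal variances the guarantee averages over their law, and Section 3 shows that some exceptional variances are unavoidable. Second, our constants are conservative. The bound $\gamma_d(K)\le0.05$ requires $K>10^5$, so with the worst-case calibration the set is precise only for very large samples and small $\tau$. If the log-variances come from a known location-scale family, $dM/\|w\|_1$ is a pivot, and its simulated law can replace Proposition 4(b). Third, we have not determined the optimal dependence on $d$ of the sampling term in Theorem 1(iii) or of the edge-strength condition in Theorem 1(iv).

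## References

Chang, T.-H., Guo, Z. and Malinsky, D. (2026). Post-selection inference for causal effects after causal discovery. *Biometrika* 113, asaf073.

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106, 973–980.

Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. *J. R. Stat. Soc. B* 82, 39–67.

Dharmadhikari, S. and Joag-Dev, K. (1988). *Unimodality, Convexity, and Applications.* Academic Press.

Edelman, D. (1990). A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. *Amer. Statist.* 44, 285–287.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87. Gordon and Breach.

Evans, R. J. (2020). Model selection and local geometry. *Ann. Statist.* 48, 3513–3544.

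Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.

Hosman, C. A., Hansen, B. B. and Holland, P. W. (2010). The sensitivity of linear regression coefficients' confidence limits to the omission of a confounder. *Ann. Appl. Stat.* 4, 849–870.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Loh, P.-L. and Bühlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. *J. Mach. Learn. Res.* 15, 3065–3105.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Park, G. and Kim, Y. (2020). Identifiability of Gaussian linear structural equation models with homogeneous and heterogeneous error variances. *J. Korean Statist. Soc.* 49, 276–292.

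Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101, 219–228.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82, 323–339.

Strieder, D. and Drton, M. (2023). Confidence in causal inference under structure uncertainty in linear causal models with equal variances. *J. Causal Inference* 11. arXiv:2309.04298.

Strieder, D. and Drton, M. (2024a). Dual likelihood for causal inference under structure uncertainty. *CLeaR*, PMLR 236. arXiv:2402.08328.

Strieder, D. and Drton, M. (2024b). Identifying total causal effects in linear models under partial homoscedasticity. arXiv:2408.06046.

Strieder, D., Freidling, T., Haffner, S. and Drton, M. (2021). Confidence in causal discovery with linear causal models. *UAI*. arXiv:2106.05694.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley.

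Wang, Y. S., Kolar, M. and Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.

Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.
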